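\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\tv}{TV}
\newcommand{\F}{\mathbb{F}}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{example}{\bf Example}

\begin{document}
\title{Many Independent Multipartite Correlations Can Have Nearly the Resource Rate of One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the resource rate of Wang and Wunder's causal model fails to be additive by the largest possible factor. For every $L$ and $\epsilon>0$, we construct $L$ classical correlations, on sufficiently many users and sufficiently large alphabets, such that generating all of them independently costs at most $1+\epsilon$ times as much as generating any one of them. For $m$ users, the largest factor that joint generation can save is at most $m-1$, and it is at least $m^{0.27}$ when $m$ is large. This limits how far the total correlation bound on the resource rate can be improved: for large $m$, every additive lower bound is too small by a factor of at least $m^{0.27}$ on some correlation.
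\end{abstract}

\section{Introduction}
Correlated randomness held by distant users is a resource for cryptography and distributed computing. A measure of such a resource is usually expected to add up over independent correlations. Additivity is one of the axioms for the secrecy monotones of Cerf et al.\ \cite{cerf}. It holds for total correlation \cite{watanabe}, and for Wyner's common information \cite{wyner} and its multipartite extension \cite{liu}.

An operational way to measure a correlation is to ask how much communication is needed to produce it. This question has been studied as the coordination problem \cite{cpc,cuff,kurri} and, for a single sample, as multipartite correlation and communication complexity \cite{jain}. Wang and Wunder \cite{ww} place a latent variable between every two users, impose a causal order, and call the least total rate of these variables the resource rate $R^*$. They bound it from below by the total correlation $C$ and interpret the gap $R^*-C$ as an additional resource, the vanishing randomness. For two users, $R^*$ is Wyner's common information and is therefore additive. It is natural to ask whether, for more users, their bound can be sharpened to an additive measure that also accounts for this gap, at least approximately.

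Savings from joint processing are known in other settings. Many instances of a two-party problem can be cheaper per instance than one \cite{fknn}, but the amortized randomized cost is an additive information quantity \cite{br}, and $R^*$ is already amortized. Among asymptotic problems, additivity fails when one message is broadcast to receivers with different side information \cite{index,shun}. The causal model has no broadcast and no side information, and each link is paid for separately. Closest in method is the work of Braverman and He \cite{bh}, who obtain coding gains for multicast in undirected networks from locally decodable codes. Their networks are built for the purpose, whereas here every two users have a direct link of unit cost. We know of no earlier example with an unbounded saving in this setting.

In this paper, we show that any number of suitably chosen independent correlations can be generated for nearly the rate of one, and that the saving can be polynomial in the number of users. Hence no additive measure approximates $R^*$ within a subpolynomial factor. In our examples, each user needs a long label that may be masked by unrelated data, so one label can serve many correlations. The labels come from two-query locally decodable codes and private information retrieval \cite{cgks,kt,bgkl,ambainis,bim}. Working with a register that already holds unrelated data is also the idea of catalytic computation \cite{catalytic}. Our contribution is a correlation that can be generated from such labels, together with a converse showing that block coding of this correlation alone cannot avoid their cost.

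\subsection{Notations}
All alphabets are finite and logarithms have base 2. The set of users is $\mathcal{M}$, with $|\mathcal{M}|=m\geq2$. A correlation is a joint distribution $P$ of $X=(X_i)_{i\in\mathcal{M}}$, and $X_A:=(X_i)_{i\in A}$. The product $P_1\otimes\cdots\otimes P_L$ is the correlation on the same users in which each user holds its part of $L$ independent samples, one from each $P_\ell$. We write $X^n$ for a block of length $n$, $\tv$ for total variation, and $h_2$ for binary entropy. $\F_q$ is the field with $q$ elements and $\F_q^\times$ is its multiplicative group.

\section{Preliminaries}
We first recall the model of \cite[Definitions~1--3]{ww}.

\begin{definition}[Causal model and resource rate]\label{def:model}
A causal model of blocklength $n$ has a latent variable $\omega_{i,j}\in\Omega_{i,j}$ for each unordered pair of users. For $A\subseteq\mathcal{M}$, let $\omega_A$ collect the latent variables with at least one end in $A$, and put $\omega_i:=\omega_{\{i\}}$ and $\omega:=\omega_{\mathcal{M}}$. User $i$ outputs $X_i^n=f_i(\omega_i,u_i)$, where the local terms $u_i$ are mutually independent and independent of $\omega$.

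The users must admit an order $v_1,\dots,v_m$ with the following property. Let $J_\tau$ and $O_\tau$ collect the latent variables joining $v_\tau$ to earlier and to later users, respectively, and let $O_{<\tau}:=(O_1,\dots,O_{\tau-1})$. Then
\begin{equation}\label{eq:causal}
I(O_{<\tau};O_\tau|J_\tau)=0\quad\text{for all }\tau.
\end{equation}
The rate of the model is $R:=\frac1n\sum_{\{i,j\}}\log|\Omega_{i,j}|$. A sequence of models is compatible with $P$ if $\tv(P_{X^n},P^{\otimes n})\to0$. The resource rate $R^*(P)$ is the infimum of $\limsup_{n\to\infty}R$ over compatible sequences.
\end{definition}

Thus the users speak in turn, each sending private messages to later users. In \cite{ww} the total variation is averaged over a random choice of structural equations, and fixing the best choice gives the same rate. The independence of the $u_i$ is written there pairwise. We read it as mutual independence, which is needed for the value $m-1$ that \cite{ww} assigns to the parity correlation.

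The total correlation is $C(P):=\sum_iH(X_i)-H(X)$, and the vanishing randomness is
\begin{equation*}
V(P):=R^*(P)-C(P).
\end{equation*}
The multipartite Wyner common information \cite{wyner,liu} is
\begin{equation*}
W(P):=\min I(U;X),
\end{equation*}
where the minimum is over finite-valued $U$ given which the $X_i$ are mutually independent.

Besides basic entropy inequalities and lossless source coding, we use two standard facts. The first is continuity of entropy: two distributions on $D^n$ points at total variation $\delta$ have entropies within $\delta n\log D+1$. In a compatible sequence, every entropy of the outputs therefore equals its ideal value up to $o(n)$. The second is the soft covering lemma \cite[Lemma~IV.1]{cuff}: if $r>I(U;X)$, there are lists of $\lceil2^{nr}\rceil$ words $u^n$ such that a uniformly chosen word, passed through the memoryless channel $P_{X|U}$, gives an output whose total variation from $P_X^{\otimes n}$ tends to zero.

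\section{A correlation with reusable resources}
This section describes the correlations behind our first two theorems. Fix integers $b,w\geq2$ and let $q:=2^b$. The users are a dealer $0$, a set $\mathcal{N}$ of $N$ receivers, and possibly some idle users with constant outputs.

\begin{definition}[Hyperplane correlation]\label{def:hyp}
Let $\mathcal{Q}$ be a partition of $\mathcal{N}$ into ordered blocks $A=(s_1,\dots,s_w)$. In the correlation $P_{\mathcal{Q}}$, the dealer holds $Z=(\alpha_2,\dots,\alpha_w,\beta)$, which is uniform on $(\F_q^\times)^{w-1}\times\F_q$. Put $\alpha_1:=1$. Each receiver $s$ holds $X_s\in\F_q$. Given $Z$, the vectors $X_A$, $A\in\mathcal{Q}$, are independent and uniform on
\begin{equation}\label{eq:off}
\Big\{x\in\F_q^w:\ \sum_{j=1}^w\alpha_jx_j\neq\beta\Big\}.
\end{equation}
\end{definition}

So the dealer holds a hyperplane, and every block holds a point outside it. Each $X_s$ is uniform, which gives
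\begin{equation}\label{eq:tc}
C(P_{\mathcal{Q}})=\frac Nw\log\frac q{q-1}.
\end{equation}
For large $q$, a single sample is close to a product distribution. In a long block, however, the hyperplane has to be avoided at every position. We will show that this costs about $(w-1)b$ bits per block of receivers, the length of a description of the slopes $\alpha_j$.

On the other hand, a block does not need the slopes themselves. It suffices that $s_j$ knows $\xi\alpha_j$, where $\xi\neq0$ is a common factor that may depend on anything else. The next definition uses this freedom.

\begin{definition}[Label system]\label{def:label}
Let $\mathcal{Q}_1,\dots,\mathcal{Q}_L$ be partitions as above, and write $\alpha_{\ell,j}$ for the slopes of the $\ell$-th correlation. A label system gives each receiver $s$ a label $\kappa_s$, which is a function of all the slopes, and multipliers $\xi_{1,s},\dots,\xi_{L,s}\in\F_q^\times$, which are functions of $\kappa_s$. For all values of the slopes, we require
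\begin{equation}\label{eq:label}
\xi_{\ell,s_j}=\alpha_{\ell,j}\,\xi_{\ell,s_1}
\end{equation}
for every $\ell$, every $(s_1,\dots,s_w)\in\mathcal{Q}_\ell$ and every $j$.
\end{definition}

\begin{example}\label{ex:square}
Let $L=w=2$ and place four receivers on a square. The first correlation has the rows as blocks and has slope $\alpha$. The second has the columns as blocks and has slope $\alpha'$. The labels
\begin{equation*}
\begin{pmatrix}1&\alpha\\ \alpha'&\alpha\alpha'\end{pmatrix}
\end{equation*}
satisfy \eqref{eq:label} for both. Each correlation alone needs two field elements to be delivered, one per block, but three serve the two together.
\end{example}

\section{Overview of main results}
A model for a product also generates each factor, so the rate of a product is at least the rate of any factor. Our first theorem shows that this bound is approached for any number of factors of nearly equal rate.

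\begin{theorem}\label{th:one}
Let $L,w,b\geq2$ be integers and $N:=w^L$. There are hyperplane correlations $P_1,\dots,P_L$ over $\F_{2^b}$ on $N+1$ users such that
\begin{align}
R^*(P_\ell)&\geq N(1-1/w)\,b-N\quad\text{for all }\ell,\label{eq:t1a}\\
R^*\Big(\bigotimes_{\ell=1}^LP_\ell\Big)&\leq(N-1)\,b+NL(\log b+3).\label{eq:t1b}
\end{align}
In particular, for any $L\geq2$ and $\epsilon>0$, taking $w$ and then $b$ large enough gives
\begin{equation*}
0<R^*(P_1\otimes\cdots\otimes P_L)\leq(1+\epsilon)\min_\ell R^*(P_\ell).
\end{equation*}
\end{theorem}

The bound \eqref{eq:t1a} covers every causal order and every block code. The model behind \eqref{eq:t1b} only uses messages from the dealer. For the five users of Example~\ref{ex:square}, the saving is a factor of at least $4/3-o(1)$ as $b\to\infty$. By \eqref{eq:tc}, the total correlations tend to zero in this limit, so the last statement of the theorem also holds with $V$ in place of $R^*$.

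Theorem~\ref{th:one} uses a number of users exponential in $L$. With longer labels, the saving becomes polynomial in the number of users, and it can never exceed that number.

\begin{theorem}\label{th:poly}
(a) Any correlations $P_1,\dots,P_L$ on $m$ users satisfy
\begin{equation*}
\sum_\ell R^*(P_\ell)\leq\min\{L,m-1\}\;R^*\Big(\bigotimes_\ell P_\ell\Big).
\end{equation*}
(b) For every sufficiently large $m$, there are $L$ and correlations $P_1,\dots,P_L$ on $m$ users, with alphabets depending on $m$, such that
\begin{equation*}
\sum_\ell R^*(P_\ell)\geq m^{0.27}\;R^*\Big(\bigotimes_\ell P_\ell\Big)>0.
\end{equation*}
\end{theorem}

By Theorem~\ref{th:one}, the factor $L$ in (a) is optimal when the number of users is unrestricted. We do not determine the optimal exponent of $m$, which lies between $0.27$ and $1$.

\subsection{Limits of additive measures}
We return to the question of improving the bound $C\leq R^*$ of \cite[Theorem~1]{ww}. Call a real function $F$ of $m$-user correlations superadditive if $F(P\otimes Q)\geq F(P)+F(Q)$ for all $P$ and $Q$. This includes total correlation, every secrecy monotone, and every single-letter expression that tensorizes.

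\begin{theorem}\label{th:add}
Let $m$ be sufficiently large. For every superadditive $F$ with $F\leq R^*$ on all $m$-user correlations, there is a correlation $P$ with $R^*(P)>0$ and
\begin{equation*}
F(P)\leq m^{-0.27}R^*(P).
\end{equation*}
On the other hand, for every $m\geq2$, the function $W$ is superadditive and satisfies
\begin{equation}\label{eq:sandwich}
W(P)\leq R^*(P)\leq(m-1)\,W(P).
\end{equation}
\end{theorem}

\subsection{Binary linear correlations}
Large alphabets are not needed for vanishing randomness to be reused. The next example combines the two basic correlations of \cite{ww}, a common bit and a parity. Let $a_\ell$ and $c_\ell$, $1\leq\ell\leq L$, be independent uniform bits, and let the users be $0,1,\dots,L$ and $z$. In the correlation $T_\ell$, users $0,\dots,\ell-1$ hold $a_\ell$, users $\ell,\dots,L$ hold $c_\ell$, and $z$ holds $a_\ell\oplus c_\ell$.

\begin{theorem}\label{th:lin}
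For every $L\geq1$, we have $R^*(T_\ell)=L+1$ for all $\ell$ and $R^*(\bigotimes_\ell T_\ell)\leq L^2+1$. Equivalently,
\begin{equation*}
V(T_\ell)=1\ \text{ for all }\ell,\qquad V(T_1\otimes\cdots\otimes T_L)\leq1.
\end{equation*}
\end{theorem}

For $L=2$, this gives two four-user correlations of rate $3$ each whose product has rate at most $5$. The construction resembles private information retrieval with one extra downloaded bit \cite{srr}.

\subsection{Consequence for the quantum resource rate}
The quantum resource rate $R^*_Q(\rho)$ of \cite{ww} is the supremum of $R^*$ over the outcomes of local POVMs on $\rho$. Consider the diagonal state $\rho_P:=\sum_xP(x)|x\rangle\langle x|$. A local POVM acts on it as a local channel applied to $X_i$, which can be absorbed into $f_i$ and $u_i$. Measuring in the computational basis returns $P$. Hence $R^*_Q(\rho_P)=R^*(P)$. Since $\rho_{P\otimes Q}=\rho_P\otimes\rho_Q$, the examples above give the same failures of additivity for $R^*_Q$ on mixed states. We make no claim about pure states.

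\section{Proofs}
\subsection{Two general converse bounds}
The first lemma bounds what disjoint groups of users can learn, charging each latent variable only once.

\begin{lemma}\label{lem:groups}
Consider a causal model of rate $R$, a partition $\mathcal{P}$ of $\mathcal{M}$, and a finite-valued $Y$ jointly distributed with $\omega$. Then
\begin{equation*}
nR\geq\sum_{A\in\mathcal{P}}I(\omega_A;Y)-I(\omega;Y)+H(\omega|Y).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $O_{\tau\to A}$ collect the entries of $O_\tau$ whose later end lies in $A$. Put $O^A_\tau:=O_\tau$ if $v_\tau\in A$, and $O^A_\tau:=O_{\tau\to A}$ otherwise. Then $\omega_A=(O^A_1,\dots,O^A_m)$, so
\begin{equation*}
I(\omega_A;Y)=\sum_\tau I_{\tau,A},\qquad I_{\tau,A}:=I(O^A_\tau;Y|O^A_{<\tau}).
\end{equation*}
Define
\begin{equation*}
\Delta_{\tau,A}:=H(O_{\tau\to A})-H(O_{\tau\to A}|O_{<\tau},Y)\geq0.
\end{equation*}
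If $v_\tau\notin A$, then $I_{\tau,A}\leq\Delta_{\tau,A}$, because $O^A_{<\tau}$ is part of $O_{<\tau}$. If $v_\tau\in A$, then $O^A_{<\tau}$ also contains $J_\tau$. In that case \eqref{eq:causal} gives $H(O_\tau|O^A_{<\tau})=H(O_\tau|O_{<\tau})$, and thus $I_{\tau,A}\leq I(O_\tau;Y|O_{<\tau})$.

Exactly one group contains $v_\tau$, and the tuples $O_{\tau\to A}$ partition $O_\tau$. By subadditivity of conditional entropy,
\begin{align*}
\sum_AI_{\tau,A}&\leq I(O_\tau;Y|O_{<\tau})+\sum_A\Delta_{\tau,A}\\
&\leq I(O_\tau;Y|O_{<\tau})+\sum_{\sigma>\tau}\log|\Omega_{v_\tau,v_\sigma}|\\
&\qquad-H(O_\tau|O_{<\tau},Y).
\end{align*}
Summing over $\tau$ and applying the chain rule proves the claim.
\end{IEEEproof}

The second lemma is a form of Wyner's converse \cite{wyner}. We include a proof for the total variation criterion.

\begin{lemma}\label{lem:wyner}
Let $Q$ be a distribution of $Y=(Y_1,\dots,Y_k)$. Suppose that $Y_1^n,\dots,Y_k^n$ are mutually independent given a finite-valued $U_n$, and that $\tv(P_{Y^n},Q^{\otimes n})\to0$. Then
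\begin{align}
H(Y^n|U_n)&\leq n\big(H(Q)-W(Q)\big)+o(n),\label{eq:w1}\\
H(U_n)&\geq nW(Q)-o(n).\label{eq:w2}
\end{align}
Moreover, $H(Q)-W(Q)$ is at most the logarithm of the size of the largest product set contained in the support of $Q$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal{K}$ be the convex hull of the pairs $(Q',H(Q'))$, where $Q'$ ranges over product distributions. This set is compact. A pair $(Q,h)$ lies in $\mathcal{K}$ exactly when $h=H(Y|U)$ for some $U$ that makes the $Y_i$ independent. The largest such $h$ is therefore $H(Q)-W(Q)$. Each product distribution occurring in a decomposition of $Q$ is supported on a product set inside the support of $Q$, which proves the last statement.

Write $Y(t)$ for the $t$-th letter of $Y^n$. Average the pairs $(P_{Y(t)|U_n=u},H(Y(t)|U_n=u))$ over $u\sim U_n$ and uniform $t$. The result lies in $\mathcal{K}$. Its first coordinate tends to $Q$, and its second is at least $H(Y^n|U_n)/n$. Compactness gives \eqref{eq:w1}. Finally, \eqref{eq:w2} follows from $H(U_n)\geq H(Y^n)-H(Y^n|U_n)$ and continuity of entropy.
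\end{IEEEproof}

\subsection{The rate of one hyperplane correlation}
\begin{lemma}\label{lem:lower}
With any number of idle users,
\begin{equation*}
R^*(P_{\mathcal{Q}})\geq N(1-1/w)\,b-N.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
We start with the standard expansion bound for points and hyperplanes (cf.\ \cite{alon}). Let $\mathcal{A}$ be a nonempty set of values of $Z$, and let $\mathcal{B}\subseteq\F_q^w$ be a set of points that lie on none of the corresponding hyperplanes. Let $S$ be the number of these hyperplanes through a uniform point of $\F_q^w$. Its mean is $|\mathcal{A}|/q$. Since $\alpha_1=1$, distinct values of $Z$ give distinct hyperplanes, and two of them meet in at most $q^{w-2}$ points. The covariances of their indicators are thus nonpositive, so $S$ has variance at most $|\mathcal{A}|/q$. By Chebyshev's inequality,
\begin{equation*}
|\mathcal{B}|\,q^{-w}\leq\Pr[S=0]\leq q/|\mathcal{A}|,
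\end{equation*}
that is,
\begin{equation}\label{eq:rect}
|\mathcal{A}|\,|\mathcal{B}|\leq q^{w+1}.
\end{equation}

Now take a compatible sequence of models and let $g:=N/w$. Apply Lemma~\ref{lem:groups} with $Y=Z^n$ to the partition formed by the blocks of $\mathcal{Q}$ and one further group $A_0$, which contains the dealer and the idle users. Since $Z^n=f_0(\omega_0,u_0)$, we have $I(\omega_{A_0};Z^n)=I(\omega;Z^n)$. Hence
\begin{equation*}
nR\geq\sum_{A\in\mathcal{Q}}I(\omega_A;Z^n)+H(\omega|Z^n).
\end{equation*}
The last term satisfies
\begin{align*}
H(\omega|Z^n)&\geq I(\omega;X^n_{\mathcal{N}}|Z^n)\\
&\geq H(X^n_{\mathcal{N}}|Z^n)-\sum_{A\in\mathcal{Q}}H(X_A^n|\omega_A,Z^n).
\end{align*}
Combining the two bounds gives
\begin{align}
nR\geq{}&g\,H(Z^n)+H(X^n_{\mathcal{N}}|Z^n)\nonumber\\
&-\sum_{A\in\mathcal{Q}}H(Z^n,X^n_A|\omega_A).\label{eq:conv}
\end{align}

Under $P_{\mathcal{Q}}$, the blocks are independent given $Z$, and $(Z,X_A)$ is uniform on $q^w(q-1)^w$ values. By continuity of entropy, the first two terms on the right of \eqref{eq:conv} add up to
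\begin{equation*}
ngw\log\big(q(q-1)\big)+o(n)\geq ngw(2b-1)-o(n).
\end{equation*}
Given $\omega_A$, the output $X_A^n$ depends only on $(u_i)_{i\in A}$, so it is independent of $Z^n$. Lemma~\ref{lem:wyner} for the pair $(Z,X_A)$, together with \eqref{eq:rect}, yields
\begin{equation*}
H(Z^n,X^n_A|\omega_A)\leq n(w+1)b+o(n).
\end{equation*}
Therefore $R\geq g\big((w-1)b-w\big)-o(1)$, as claimed.
\end{IEEEproof}

\subsection{Joint generation from labels}
Once the labels are delivered, each correlation costs only $O(\log b)$ further bits per receiver. The proof uses the usual hashing test for inequality, with a fallback that makes the distribution exact.

\begin{lemma}\label{lem:upper}
For any label system for $\mathcal{Q}_1,\dots,\mathcal{Q}_L$,
\begin{equation*}
R^*\Big(\bigotimes_\ell P_{\mathcal{Q}_\ell}\Big)\leq\sum_{s\in\mathcal{N}}H(\kappa_s)+NL(\log b+3).
\end{equation*}
\end{lemma}
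\begin{IEEEproof}
Let $\mathbf{Z}=(Z_\ell)_\ell$ and $\mathbf{X}_s=(X_{\ell,s})_\ell$ have the target distribution. Given $\mathbf{Z}$, all labels and multipliers are fixed. The vectors $X_{\ell,A}$ are then independent over all pairs $(\ell,A)$ with $A\in\mathcal{Q}_\ell$, and each is uniform on its set \eqref{eq:off}.

Put $r:=\lceil\log b\rceil$ and fix a surjective $\F_2$-linear map $\phi:\F_q\to\F_2^r$. For a pair $(\ell,A)$ with $A=(s_1,\dots,s_w)$, define the hashes
\begin{equation*}
y_j:=\phi(\xi_{\ell,s_j}X_{\ell,s_j}).
\end{equation*}
By \eqref{eq:label} and linearity,
\begin{align}
&\sum_jy_j-\phi(\xi_{\ell,s_1}\beta_\ell)\nonumber\\
&\qquad=\phi\Big(\xi_{\ell,s_1}\Big(\sum_j\alpha_{\ell,j}X_{\ell,s_j}-\beta_\ell\Big)\Big).\label{eq:hash}
\end{align}
Call the pair good if \eqref{eq:hash} is nonzero, and set
\begin{equation*}
M_{\ell,s_j}:=\begin{cases}(0,y_j)&\text{if }(\ell,A)\text{ is good},\\(1,X_{\ell,s_j})&\text{otherwise}.\end{cases}
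\end{equation*}
The argument of $\phi$ on the right of \eqref{eq:hash} is uniform on $\F_q^\times$. The pair thus fails to be good with probability $(2^{b-r}-1)/(q-1)\leq2^{-r}$, and
\begin{equation}\label{eq:short}
H(M_{\ell,s})\leq1+r+2^{-r}b\leq\log b+3.
\end{equation}

Now condition on $\mathbf{Z}$ and on all $M_{\ell,s}$. The vectors $X_{\ell,A}$ remain independent, because the messages of each pair depend only on $\mathbf{Z}$ and its own vector. If a pair is not good, its messages specify its vector. If it is good, consider the product set
\begin{equation}\label{eq:box}
\prod_{j=1}^w\{x\in\F_q:\ \phi(\xi_{\ell,s_j}x)=y_j\}.
\end{equation}
The left side of \eqref{eq:hash} has the same nonzero value at every point of this set. Every such point therefore lies in \eqref{eq:off} and produces the given messages, and no other point produces them. So $X_{\ell,A}$ is uniform on \eqref{eq:box}, whose $j$-th factor is determined by $\kappa_{s_j}$ and $M_{\ell,s_j}$.

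Put $K_s:=(\kappa_s,M_{1,s},\dots,M_{L,s})$ and $K:=(K_s)_s$. We have shown that
\begin{equation}\label{eq:factor}
P_{K\mathbf{Z}\mathbf{X}}=P_K\,P_{\mathbf{Z}|K}\prod_{s\in\mathcal{N}}P_{\mathbf{X}_s|K_s}.
\end{equation}

To obtain a causal model, fix $\delta>0$ and draw $K^n$ i.i.d. Let $\omega_{0,s}$ be the encoding of $K_s^n$ under a source code of rate $H(K_s)+\delta$ with vanishing error probability, and let all other latent variables be constant. With the dealer first in the order, \eqref{eq:causal} holds trivially. Receiver $s$ decodes $K_s^n$ and applies $P_{\mathbf{X}_s|K_s}$ to each letter. The dealer decodes $K^n$ and applies $P_{\mathbf{Z}|K}$ to each letter. By \eqref{eq:factor}, the total variation from the target is at most the probability of a decoding error, which tends to zero. The claim follows from \eqref{eq:short} as $\delta\to0$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:one}}
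We use a $w$-ary version of the Hadamard code. Let $\mathcal{N}:=\{1,\dots,w\}^L$, and write $s(\ell)$ for the $\ell$-th coordinate of $s$. The blocks of $\mathcal{Q}_\ell$ are the lines along which only $s(\ell)$ varies, ordered by that coordinate. Put $P_\ell:=P_{\mathcal{Q}_\ell}$. Lemma~\ref{lem:lower} gives \eqref{eq:t1a}.

For the labels, take
\begin{equation*}
\kappa_s=\xi_{1,s}=\cdots=\xi_{L,s}:=\prod_{\ell=1}^L\alpha_{\ell,s(\ell)}.
\end{equation*}
Along a block of $\mathcal{Q}_\ell$ only the $\ell$-th factor changes, and $\alpha_{\ell,1}=1$, so \eqref{eq:label} holds. Each label has entropy at most $b$, and the label of $(1,\dots,1)$ is constant. Lemma~\ref{lem:upper} gives \eqref{eq:t1b}.

As $b\to\infty$, the ratio of the right side of \eqref{eq:t1b} to that of \eqref{eq:t1a} tends to a limit smaller than $w/(w-1)$. Choosing $w$ with $w/(w-1)\leq1+\epsilon$ proves the last statement. \hfill\IEEEQED

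\subsection{Proof of Theorems~\ref{th:poly} and \ref{th:add}}
\textit{Properties of $W$.} In any causal model, the outputs are mutually independent given $\omega$, and $nR\geq H(\omega)$. So \eqref{eq:w2} gives $R^*\geq W$. Conversely, take an optimal $U$ and a soft covering list of rate slightly above $W(P)$. One user draws an index and sends it to the other $m-1$ users. Every user $i$ then passes the indexed word through $P_{X_i|U}$. This proves \eqref{eq:sandwich}.

If $U$ makes the users independent for $(X,X')\sim P\otimes Q$, then it does so for $X$ and for $X'$ separately. Since $X$ and $X'$ are independent, $I(U;X,X')\geq I(U;X)+I(U;X')$. Hence $W$ is superadditive.

\textit{Theorem~\ref{th:poly}(a).} Discarding outputs shows that each $R^*(P_\ell)$ is at most the rate of the product, which gives the factor $L$. The properties of $W$ give
\begin{align*}
\sum_\ell R^*(P_\ell)&\leq(m-1)\sum_\ell W(P_\ell)\leq(m-1)\,W\Big(\bigotimes_\ell P_\ell\Big)\\
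&\leq(m-1)\,R^*\Big(\bigotimes_\ell P_\ell\Big).
\end{align*}

\textit{Theorem~\ref{th:poly}(b).} The labels are a multiplicative form of the low-degree polynomial protocols of \cite{bgkl,ambainis,bim}, written with finite differences as in \cite{hr}. The exponent $0.27$ is inherited from these protocols.

Let $d:=\lfloor\log(m-1)\rfloor$, $k:=\lfloor d/7\rfloor$ and $w:=2$. The receivers are the $N=2^d\geq m/2$ subsets of $\{1,\dots,d\}$. One further user is the dealer, and the rest are idle. The correlations are indexed by the subsets $I$ of size $2k+1$, so $L=\binom d{2k+1}$. The blocks of $\mathcal{Q}_I$ are the pairs $\{s,s\triangle I\}$, each in a fixed order, where $\triangle$ is the symmetric difference. Write $\alpha_I$ for the slope $\alpha_{I,2}$. For $v\subseteq\{1,\dots,d\}$, define
\begin{equation*}
G(v):=\prod_{I\subseteq v,\ |I|=2k+1}\alpha_I,
\end{equation*}
and let $\kappa_s:=(G(v))_{v:\,|v\triangle s|\leq k}$. Then $H(\kappa_s)\leq tb$, where $t:=\sum_{j\leq k}\binom dj$.

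For every $s$ and $I$, we claim that
\begin{equation}\label{eq:diff}
\prod_{v:\ v\triangle s\subseteq I}G(v)^{(-1)^{|I\setminus v|}}=\alpha_I.
\end{equation}
The sets in this product are $v=(s\setminus I)\cup J$ with $J\subseteq I$. A slope $\alpha_{I'}$ occurs only if $I'\setminus I\subseteq s$, and its exponent is then
\begin{equation*}
\sum_{J:\ I'\cap I\subseteq J\subseteq I}(-1)^{|I\setminus J|}.
\end{equation*}
This sum is one if $I\subseteq I'$ and zero otherwise. Since $|I|=|I'|$, \eqref{eq:diff} follows.

Let $\pi_{I,s}$ be the part of the product \eqref{eq:diff} with $|v\triangle s|\leq k$. It is a function of $\kappa_s$. For a block $(s_1,s_2)\in\mathcal{Q}_I$, the product \eqref{eq:diff} has the same factors for $s=s_1$ and $s=s_2$. Each $v$ in it satisfies $|v\triangle s_1|+|v\triangle s_2|=2k+1$, so exactly one of the two distances is at most $k$. Hence $\pi_{I,s_1}\pi_{I,s_2}=\alpha_I$, and the multipliers
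\begin{equation*}
\xi_{I,s_1}:=\pi_{I,s_1}^{-1},\qquad\xi_{I,s_2}:=\pi_{I,s_2}
\end{equation*}
satisfy \eqref{eq:label}.

For $b>2$, all the rates are positive, and Lemmas~\ref{lem:lower} and \ref{lem:upper} give
\begin{equation*}
\frac{\sum_IR^*(P_{\mathcal{Q}_I})}{R^*(\bigotimes_IP_{\mathcal{Q}_I})}\geq\frac{L(b/2-1)}{tb+L(\log b+3)}.
\end{equation*}
The right side tends to $L/(2t)$ as $b\to\infty$. The usual binomial estimates give $t\leq2^{dh_2(1/7)}$ and $L\geq2^{d(h_2(2/7)-o(1))}$ as $d\to\infty$. Finally,
\begin{equation*}
h_2(2/7)-h_2(1/7)=\frac17\log\frac{6^6}{4\cdot5^5}>0.271.
\end{equation*}
Thus $L/(2t)>m^{0.27}$ for all sufficiently large $m$, and a large enough $b$ proves (b).

\textit{Theorem~\ref{th:add}.} The statements about $W$ were proved above. For the correlations of Theorem~\ref{th:poly}(b), each of which has positive rate,
\begin{align*}
\sum_\ell F(P_\ell)\leq F\Big(\bigotimes_\ell P_\ell\Big)&\leq R^*\Big(\bigotimes_\ell P_\ell\Big)\\
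&\leq m^{-0.27}\sum_\ell R^*(P_\ell).
\end{align*}
At least one $P_\ell$ therefore has the required property. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:lin}}
There are $L+2$ users, each holding a uniform bit of $T_\ell$, and the joint entropy is $2$. So $C(T_\ell)=L$ and $C(\bigotimes_\ell T_\ell)=L^2$, and the two forms of the theorem are equivalent.

\textit{Achievability.} Use the order $0,1,\dots,L,z$. For $T_\ell$ alone, pass $a_\ell$ along the path $0,\dots,\ell-1,z$ and $c_\ell$ along the path $\ell,\dots,L,z$. This takes $L+1$ bits.

In the product, user $i$ must hold $(c_1,\dots,c_i,a_{i+1},\dots,a_L)$. User $0$ draws $a_1,\dots,a_L$. For $i=1,\dots,L$, user $i-1$ sends user $i$ the $L-1$ bits they have in common, and user $i$ draws $c_i$. Each user $i\in\{0,\dots,L\}$ also sends $z$ the parity $p_i$ of its $L$ bits. Then $z$ outputs $p_{\ell-1}\oplus p_\ell=a_\ell\oplus c_\ell$ for every $\ell$. Each output is a function of the latent variables at that user, and the total is $L(L-1)+L+1=L^2+1$ bits.

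\textit{Converse.} Take a sequence of models compatible with $T_\ell$. Let $A$ and $B$ be the sets of users holding $a_\ell$ and $c_\ell$, and put $D_A:=\sum_{i\in A}H(\omega_i)-H(\omega_A)$, with $D_B$ defined likewise. Apply Lemma~\ref{lem:groups} to the partition into single users, with $Y=\omega$. Since $(\omega_A,\omega_B)$ contains every latent variable,
\begin{align*}
nR&\geq\sum_iH(\omega_i)-H(\omega)\\
&=D_A+D_B+I(\omega_A;\omega_B)+H(\omega_z).
\end{align*}
The quantity $D_A$ is the total correlation of $(\omega_i)_{i\in A}$. Total correlation is the relative entropy to the product of the marginals, so independent local channels cannot increase it. Hence $D_A\geq n(|A|-1)-o(n)$, and similarly $D_B\geq n(|B|-1)-o(n)$.

Let $U$ collect the latent variables whose two ends lie in different sets among $A$, $B$ and $\{z\}$. Those joining $A$ to $B$ belong to both $\omega_A$ and $\omega_B$, so
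\begin{equation*}
I(\omega_A;\omega_B)+H(\omega_z)\geq H(U).
\end{equation*}
By \eqref{eq:causal}, the distribution of $\omega$ is $\prod_\tau P_{O_\tau|J_\tau}$, and each factor involves only the latent variables at one user. Given $U$, the outputs of $A$, $B$ and $z$ are therefore mutually independent. Choose one user from each of the three sets. Their target is $(a_\ell,c_\ell,a_\ell\oplus c_\ell)$, which has entropy $2$ and whose support contains no product set with more than one point. Lemma~\ref{lem:wyner} gives $H(U)\geq2n-o(n)$. Altogether,
\begin{equation*}
R\geq(|A|-1)+(|B|-1)+2-o(1)=L+1-o(1).
\end{equation*}
This completes the proof. \hfill\IEEEQED

\end{document}
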